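# When Sparsity Forces Quantization in Regularized Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparsity-constrained optimal transport (OT) allows at most $k$ nonzeros in each column of the plan and is solved through a concave semi-dual. The semi-dual is a relaxation, so the recovered plan can miss the marginals or the sparsity constraint. We ask whether a different regularizer can remove this defect.

We consider uniform marginals on $m=bn$ sources and $n$ targets, with $b$ an integer, and apply one lower semicontinuous, permutation-invariant regularizer to every column. We call it *exact* if the duality gap is zero for every cost. The answer depends on the slack $s=k-b$. If $s+1\le\min(n,\sqrt m)/27$, the exact $k$-sparse regularizers are precisely the discrete convex (M-convex) ones on a grid of step $1/q$, with $q\le k/b$. If $s+1\le n/41$, every exact $k$-sparse regularizer yields a plan that is piecewise constant in the cost. Two examples, one built on the golden ratio, show that both thresholds are optimal up to constant factors. Without any sparsity assumption, we show that a dimension-free regularizer is exact for all large $n$ only if it is convex on the feasible columns or discrete convex.

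## 1 Introduction

An OT layer that routes tokens to experts should ideally have three properties. Its plan should meet the marginals, so that no token is lost. Each column should have at most $k$ nonzeros, so that no expert exceeds its capacity. The plan should also respond to small changes in the cost, so that gradients can pass through it. Balanced assignment has the first two properties. Entropic and quadratic regularization (Cuturi, 2013; Blondel et al., 2018) have the first and the third.

Liu, Puigcerver and Blondel (2023) developed a framework for OT with an arbitrary nonconvex column regularizer, and applied it to a quadratic penalty with a cardinality constraint. Their semi-dual is concave and cheap to evaluate. They show that it solves the original problem when the optimal scores have no ties, and observe that ties can destroy the sparsity of the recovered plan. Since the framework leaves the regularizer free, one may hope that a better choice would deliver all three properties.

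In this paper, we determine when this is possible, up to constant factors, for symmetric regularizers and uniform marginals with $b$ tokens per expert. It is possible once the spare capacity $k-b$ of an expert is twice the number $n$ of experts. It is impossible when the spare capacity is a small multiple of $n$. Below a second threshold, of order $\min(n,\sqrt{bn})$, we classify all sparse regularizers without a duality gap. Although mass is continuously divisible, each of them behaves as if every token were cut into $q$ equal, indivisible pieces. We proceed as follows.

- We discuss related work in §2 and define exact regularizers in §3.
- We show in §4 that a symmetric, dimension-free regularizer that is exact for all large $n$ must be convex on the feasible columns or discrete convex.
- We prove in §5 two results at finite size for sparse regularizers: the classification, and the impossibility of plans with nonzero derivative.
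- We construct in §6 regularizers showing that the range of each result in §5 is optimal up to a constant factor.

| Slack $s=k-b$ | Exact, symmetric, $k$-sparse regularizers | Result |
|---|---|---|
| $s+1\le\min(n,\sqrt m)/27$ | are precisely the discrete convex ones of step $1/q$, $q\le k/b$ | Theorem 2 |
| $s\ge\min(2n,\sqrt{12m})$ | need not live on any grid | Theorem 4 |
| $s+1\le n/41$ | all give piecewise constant plans | Theorem 3 |
| $s\ge 2n$ | can give a nonzero Jacobian on an open set of costs | Theorem 4 |

*Table 1: The two thresholds, for uniform marginals with $m=bn$. When $m=n$, they lie at $k\asymp\sqrt n$ and $k\asymp n$.*

**Notation.** We write $b\triangle^m$ for the nonnegative vectors with sum $b$, and $\mathcal B_k$ for the vectors with at most $k$ nonzeros. A plan is $k$-sparse if all its columns lie in $\mathcal B_k$. The function $\delta_{\mathcal C}$ is $0$ on $\mathcal C$ and $\infty$ elsewhere. We write $f^*$ for the convex conjugate of $f$ and $\operatorname{dom}f$ for the set where $f$ is finite. The $e_i$ are the standard basis vectors, and $t(A)=\sum_{i\in A}t_i$.

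## 2 Related work

**Sparse optimal transport.** The closest work is Liu et al. (2023), whose exactness condition concerns one regularizer and one cost at a time. Manupriya et al. (2024) obtain column-sparse plans by relaxing the marginals. Hosseini and Steinerberger (2022) relate the sparsity of unregularized plans to $\gcd(m,n)$. Upper bounds on the entries of a plan are studied by Korman and McCann (2015), and the bound $1/k$ is known to give extreme points with entries in $\{0,1/k\}$ (see, e.g., Deng and Lin, 2017). These works analyze particular formulations, whereas we range over all symmetric column regularizers.

**Discrete convexity and market equilibrium.** If rows are goods and columns are buyers, zero duality gap corresponds to the existence of competitive prices. For indivisible goods, gross substitutability, or M-convexity, is sufficient (Kelso and Crawford, 1982; Murota, 2003). The sufficiency part of our classification is this known fact.

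Converse results include the maximal domain theorem of Gul and Stacchetti (1999) and the unimodularity theorem (Danilov et al., 2001; Baldwin and Klemperer, 2019; Tran and Yu, 2019). Recent necessity theorems for general classes of valuations appear in arXiv:2412.07946 and arXiv:2612.32975. We take from this literature the idea that bad edge directions create points off the lattice. In all these results the lattice is a hypothesis, and the valuations or the supply range over a class. Here mass is divisible, the supply is fixed, and all columns share one regularizer. The existence of a lattice is our main conclusion, and we determine the problem size at which it sets in.

**Tools.** The proof of Theorem 3 uses the uncertainty principle for groups of prime order (Tao, 2005), which rests on a theorem of Chebotarëv. The proof of Theorem 4 adapts the classical count of fractional entries in an extreme plan, as used by Lenstra et al. (1990).

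## 3 Exact regularizers

**Primal and semi-dual.** Let $b\ge1$ and $n\ge2$ be integers and let $m=bn$. We scale the uniform marginals so that each row has mass one:
$$
\mathcal U=\{T\in\mathbb R_+^{m\times n}:T\mathbf 1_n=\mathbf 1_m,\ T^\top\mathbf 1_m=b\mathbf 1_n\}.
$$
The columns $t_j$ of a plan then lie in $H=b\triangle^m\cap[0,1]^m$.

Throughout, a **regularizer** is a function $\Omega:\mathbb R_+^m\to\mathbb R\cup\{\infty\}$ that is lower semicontinuous, invariant under permutations of the coordinates, and finite somewhere on $b\triangle^m$. With $\Omega_b=\Omega+\delta_{b\triangle^m}$, the primal and semi-dual values are
$$
P_\Omega(C)=\min_{T\in\mathcal U}\ \langle T,C\rangle+\sum_{j=1}^n\Omega(t_j),
\qquad
S_\Omega(C)=\sup_{\alpha\in\mathbb R^m}\ \langle\alpha,\mathbf 1_m\rangle-\sum_{j=1}^n\Omega_b^*(\alpha-c_j).
$$

We call $\Omega$ **$k$-sparse** if it is infinite outside $\mathcal B_k$. Every column of a plan has at least $b$ nonzeros, so we always assume $k\ge b$. We set
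$$
s=k-b,\qquad \kappa=k/b .
$$

**Primal interpretation.** The **envelope** of $\Omega$ is the closed convex function
$$
\Psi=\Omega_b^{**}+\delta_H .
$$
We have $\Psi\le\Omega$ on $H$. Convex duality gives $S_\Omega=P_\Psi$ (Liu et al., 2023, Proposition 2).

**Exactness.** We call $\Omega$ **exact** if $S_\Omega(C)=P_\Omega(C)$ for all $C\in\mathbb R_+^{m\times n}$. Adding a constant to $C$ shifts both sides equally, so the sign restriction is immaterial.

Exactness is necessary for reading plans off potentials. Indeed, suppose that each $t_j$ attains the maximum defining $\Omega_b^*(\alpha-c_j)$, and that $T\in\mathcal U$. Then the primal objective at $T$ equals the semi-dual objective at $\alpha$, so there is no gap at $C$. The full dual is at most the semi-dual (Liu et al., 2023, Proposition 1), so our impossibility results apply to it too.

**Convex regularizers.** One could also seek a convex regularizer whose plans happen to be sparse. This is a special case of our question (see Appendix A.2 for the proof).

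> **Proposition 1. Convex regularizers with sparse plans**
>
> Let $\Phi$ be a convex regularizer such that $P_\Phi(C)$ has a $k$-sparse optimal plan for every $C$. Then $\Omega=\Phi+\delta_{\mathcal B_k}$ is exact and $P_\Omega=P_\Phi$. If $n\ge\kappa+1$, the envelope of $\Omega$ is $\Phi+\delta_H$.

**Cells.** For $x\in\operatorname{dom}\Psi$, the **cell** $F(x)$ consists of all points that occur with positive weight in a convex combination
$$
x=\sum_l\lambda_ly_l\quad\text{with}\quad\Psi(x)=\sum_l\lambda_l\Psi(y_l).
$$
It is the projection of the smallest face of the epigraph that contains $(x,\Psi(x))$. Thus $F(x)$ is convex, $x$ lies in its relative interior, and $\Psi$ is affine on it. Members of $F(x)$ vanish wherever $x$ does.

We call $x$ a **vertex** if $F(x)=\{x\}$, and we call one-dimensional cells **edges**. Since its domain is bounded, $\Psi$ is polyhedral if and only if it has finitely many vertices (Rockafellar, 1970, Theorems 18.5 and 19.1).

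## 4 Exact nonconvex regularization

Convex regularizers are exact. In this section, we recall a second exact family and show that, among dimension-free regularizers, there is no third.

> **Definition 1. Discrete regularizers**
>
> For an integer $q\ge1$, a regularizer $\Omega$ is **$q$-discrete** if
>
> 1. all vertices of $\Psi$ lie in $\frac1q\mathbb Z^m$;
> 2. every edge of $\Psi$ is parallel to some $e_i-e_{i'}$;
> 3. $\Omega=\Psi$ on $H\cap\frac1q\mathbb Z^m$.

In the language of Murota (2003), $\Omega$ is M-convex on the grid and $\Psi$ is its convex extension. The basic example equals $\sum_i\phi(t_i)$ on $H\cap\frac1q\mathbb Z^m$ and $\infty$ elsewhere, with $\phi$ convex. The next statement is classical, and we include its short proof in Appendix A.2.

> **Proposition 2. Discrete regularizers are exact**
>
> A $q$-discrete regularizer is exact. For every cost, it has an optimal plan with entries in $\frac1q\mathbb Z$.

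**A dichotomy.** Fix $b$. A regularizer is **dimension-free** if it is defined for all large $m=bn$ and its value does not change when zeros are appended to its argument. Examples are $\sum_i\phi(t_i)$ with $\phi(0)=0$, $\ell_p$ norms, and their sums with $\delta_{\mathcal B_k}$. The following theorem is proved in Appendix A.4.

> **Theorem 1. Convex or discrete**
>
> A dimension-free regularizer is exact for all large $n$ if and only if one of the following holds:
>
> 1. $\Omega=\Psi$ on $H$ for all large $n$;
> 2. there is an integer $q$ such that $\Omega$ is $q$-discrete for all large $n$.

**Why a grid appears.** Exactness means that any plan can be moved, with each column staying in its cell, to a plan on which $\Omega$ and $\Psi$ agree. A vertex column cannot move. By placing entries of vertices in a block of rows, we can therefore force another column to send a prescribed mass into that block.

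The masses that can be prescribed form a subgroup of $\mathbb R/\mathbb Z$. If the subgroup is dense, a dense set of columns can be frozen completely, and $\Omega$ equals its envelope. Otherwise the subgroup is finite, which gives the grid. An edge violating condition 2 would let us halve a prescribed mass repeatedly, so no such edge exists.

## 5 Exact regularization with sparsity constraints

We now fix the problem size. The regularizer may depend arbitrarily on $m$, $n$ and $k$.

**Classification.** Under a sparsity constraint, freezing a few small entries already leads to a contradiction. This gives a finite version of the dichotomy, proved in Appendix A.5.

> **Theorem 2. Sparsity forces quantization**
>
> Let $\Omega$ be a $k$-sparse regularizer and suppose that $n\ge26\kappa(s+1)$. Then $\Omega$ is exact if and only if it is $q$-discrete for some integer $q\le\kappa$.

The hypothesis holds whenever $s+1\le\min(n,\sqrt m)/27$, because then
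$$
\kappa(s+1)=(s+1)+\frac{s(s+1)}b\le\frac n{27}+\frac n{27^2}<\frac n{26}.
$$

Two special cases illustrate the result, both under its size hypothesis.

- If $k<2b$, then $q=1$. The vertices are all permutations of one another, so $\Psi$ is constant on $H$. The only exact semi-dual is then unregularized OT, up to a constant.
- If $m=n$, consider the capacity constraint $t_{ij}\le p$, with $1/n\le p\le1$. It has a vertex with an entry equal to $p$. By Proposition 1 and the integrality of network flows, it admits a $k$-sparse optimal plan for every cost if and only if $p$ is a fraction with denominator at most $k$.

**Dependence on the cost.** Beyond the range of Theorem 2, exact regularizers can leave the grid (§6). They nevertheless stay polyhedral until the slack is of order $n$. The proof is in Appendix A.6.

> **Theorem 3. Piecewise constant plans**
>
> Let $\Omega$ be an exact $k$-sparse regularizer and suppose that $n\ge41(s+1)$. Then the entries of the vertices of $\Psi$ take at most $8s+4$ distinct values. In particular, $\Psi$ is polyhedral. For $C$ outside a finite union of hyperplanes, the optimal plan is unique and locally constant in $C$.

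The proof of Theorem 2 spends about $\kappa$ columns on each frozen entry. Theorem 3 can afford only a constant number. We therefore let the blocks share their columns in a cyclic arrangement. Individual entries are no longer frozen, but most of their Fourier coefficients are, and an uncertainty principle shows that many entries stay nonzero.

**Consequences.** The following corollary, proved in Appendix A.7, covers the usual choices of regularizer.

> **Corollary 1. Failure on open sets of costs**
>
> 1. Let $\omega$ be a finite, continuous, strictly convex regularizer. If $k>b$ and $n\ge41(s+1)$, then $\omega+\delta_{\mathcal B_k}$ has a positive duality gap on a nonempty open set of costs.
> 2. Let $\Phi$ be a convex regularizer such that $\Phi+\delta_H$ is not polyhedral. On a nonempty open set of costs, every optimal plan of $P_\Phi$ has a column with at least $b+\lfloor n/41\rfloor$ nonzeros.

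Part 1 applies to the quadratic penalty of Liu et al. (2023) and to negentropy. On the costs in question, no potential and no choice among tied maximizers gives the correct marginals, and a small perturbation of the cost does not help. Part 2 applies to their convex relaxation, the squared $k$-support norm (Argyriou et al., 2012), for every $b<k\le m$.

## 6 Examples at the thresholds

Let $\tau(t)$ be the sum of the $b$ largest entries of $t$, minus $b-1$. This is a symmetric convex function. With $p=(\sqrt5-1)/2$, define the convex regularizers
$$
\Phi_{\rm gold}(t)=\delta_{(-\infty,\,p]}(\tau(t)),
\qquad
\Phi_{\rm soft}(t)=\max\{\tau(t)-\tfrac12,\,0\}^2 .
$$
When $m=n$, the first is simply the capacity constraint $t_{ij}\le p$. The next theorem is proved in Appendix A.8.

> **Theorem 4. Both thresholds are sharp up to constants**
>
> 1. If $s\ge\min(2n,\sqrt{12m})$, then $\Phi_{\rm gold}+\delta_{\mathcal B_k}$ is exact, but is not $q$-discrete for any $q$.
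> 2. If $s\ge2n$, then $\Phi_{\rm soft}+\delta_{\mathcal B_k}$ is exact. On a nonempty open set of costs, its optimal plan is an affine function of $C$ of rank $\lfloor n/2\rfloor$.

Part 1 uses the fact that $p$ is badly approximable by rationals. An entry of size $\varepsilon$ in an extreme plan requires on the order of $1/\varepsilon$ other columns to produce it, so one column cannot hold many small entries.

Part 2 is of interest when $b$ is large, since $k=b+2n$ is then far below $m$. With many more tokens per expert than experts, a convex program achieves exact marginals, a guaranteed capacity $k=(1+o(1))b$, and a nonzero derivative on an open set of costs. When $m=n$, the order of the threshold in Theorem 3 is already matched by quadratic regularization with $k=n$.

## 7 Conclusion

We determined how far the choice of a symmetric column regularizer can go toward closing the duality gap of sparsity-constrained OT, for uniform marginals with $n$ dividing $m$. Leaving the discrete convex family requires a slack of order $\min(n,\sqrt m)$. Obtaining a plan that is not piecewise constant requires a slack of order $n$. Both orders are attained.

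We have not optimized the constants, and the impossibility results are informative only when there are many columns. Regularizers that distinguish between rows, differ between columns, or couple several columns lie outside our analysis.

# Appendix

## A Proofs

### A.1 Useful lemmas

We call a number $h\ge1$ **admissible** if $\operatorname{dom}\Psi$ contains every $t\in H$ with $\|t\|_\infty\le1/h$.

> **Lemma 1. Flat vectors**
>
> If $\Omega_b^{**}$ is finite at a vector with at most $r$ nonzeros, where $b\le r\le m$, then $r/b$ is admissible.

*Proof.* The domain of $\Omega_b^{**}$ is convex and symmetric. Averaging over permutations shows that it contains every vector with $r$ entries equal to $b/r$ and the others zero. These vectors are the extreme points of $b\triangle^m\cap[0,b/r]^m$. ∎

In particular, the uniform plan always has its columns in $\operatorname{dom}\Psi$. If $\Omega$ is $k$-sparse and $n\ge\kappa+1$, then $\kappa$ is admissible. In that case every $x\in H$ is the first column of a plan $T_x$ whose other columns, all equal to $(\mathbf 1_m-x)/(n-1)$, lie in $\operatorname{dom}\Psi$.

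> **Lemma 2. Moving within cells**
>
> Let $\Omega$ be exact, and let $T\in\mathcal U$ have all its columns in $\operatorname{dom}\Psi$. Then there is $T'\in\mathcal U$ with $t_j'\in F(t_j)$ and $\Omega(t_j')=\Psi(t_j')$ for every $j$.

*Proof.* Let $f(T)=\sum_j\Omega(t_j)+\delta_{\mathcal U}(T)$, and define $g$ in the same way from $\Psi$. Exactness says that $f^*=g^*$. Since $g$ is closed, proper and convex, $g=f^{**}$, and $f$ is proper.

For a proper lower semicontinuous function with bounded domain, the biconjugate equals the convex hull, and its finite values are attained by finite convex combinations (Rockafellar and Wets, 1998, Corollary 3.47). Hence $T=\sum_l\lambda_lT^l$, with $\lambda_l>0$ and $g(T)=\sum_l\lambda_lf(T^l)$. For each $j$,
$$
\Psi(t_j)\le\sum_l\lambda_l\Psi(t^l_j)\le\sum_l\lambda_l\Omega(t^l_j).
$$
The two ends have the same sum over $j$, so all these inequalities are equalities. Take $T'=T^1$. ∎

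Applying Lemma 2 to $T_v$ gives the following fact.

**(V)** If $\Omega$ is exact and $k$-sparse and $n\ge\kappa+1$, then every vertex $v$ satisfies $\Omega(v)=\Psi(v)$, and hence lies in $\mathcal B_k$.

> **Lemma 3. Packing**
>
> Consider finitely many colored numbers in $(0,1]$, with sum $M$ and at most $\sigma$ of each color. They can be placed in any $R\ge2M+\sigma$ rows so that each row has load at most $1$ and contains no color twice.

*Proof.* Place the numbers in decreasing order. A row without room for the current number $x$ has load greater than $1-x$. It is nonempty, so its load is also at least $x$, and therefore exceeds $1/2$. There are at most $2M$ such rows. At most $\sigma-1$ rows contain the color of $x$. Some row is thus available. ∎

> **Lemma 4. Preserving integer sums**
>
> Let $\Omega$ be exact and let $h$ be an admissible integer. Take $x^1,\dots,x^r\in\operatorname{dom}\Psi$ and split all their nonzero entries into $g$ groups. Suppose that each group has an integer sum and contains at most $2hb$ entries of any one vector. If
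> $$n\ge2r+(2h+1)g,$$
> then there are $y^j\in F(x^j)$ with $\Omega(y^j)=\Psi(y^j)$ that give the same sum in every group.

*Proof.* Give a group with sum $M$ a block of $R$ rows, where $R$ is the least integer with $R\ge2M+2hb$ and $R\equiv M\pmod b$. The group sums add up to $rb$. The total number of rows used is therefore a multiple of $b$, and is at most $b(2r+(2h+1)g)\le m$. Enlarge one block so that the blocks partition $[m]$. The congruences still hold.

Color each entry by its vector, and pack each group into its block by Lemma 3. This turns each $x^j$ into a column that is a permutation of $x^j$.

In a given block, let $\rho$ be the vector of unused row capacities. Its sum is $R-M=\ell b$ for an integer $\ell\ge h$. Add $\ell$ columns equal to $\rho/\ell$, which lie in $\operatorname{dom}\Psi$. Doing this in every block fills every row exactly, so we obtain a plan in $\mathcal U$.

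Now apply Lemma 2. Supports do not grow, so each added column keeps all its mass inside its block. The mass of a block is fixed, and hence so is the sum of its group. Undoing the permutations gives the vectors $y^j$. ∎

### A.2 Convex and discrete regularizers (Propositions 1 and 2)

**Proof of Proposition 1.** The hypothesis gives $P_\Omega=P_\Phi$. This value is finite, so $\Omega$ is a regularizer. Since $\Phi$ is closed and convex, $\Phi\le\Psi\le\Omega$ on $H$. Hence $P_\Phi=P_\Psi=P_\Omega$, and $\Omega$ is exact.

The closed convex functions $\sum_j\Phi(t_j)+\delta_{\mathcal U}$ and $\sum_j\Psi(t_j)+\delta_{\mathcal U}$ have the same conjugate, so they are equal. Suppose $n\ge\kappa+1$, and evaluate them at $T_x$ for $x\in H\cap\operatorname{dom}\Phi$. The sums are finite and $\Phi\le\Psi$ term by term, so $\Phi(x)=\Psi(x)$. On the rest of $H$, both functions are infinite. ∎

**Proof of Proposition 2.** We use two standard facts.

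- A polytope with integer vertices whose edges are all parallel to vectors $e_i-e_{i'}$ is an integral base polytope. This is Tomizawa's theorem (Fujishige, 2005, §17).
- The intersection of two integral base polytopes has integer vertices (Edmonds, 1970).

Let $T$ be optimal for $P_\Psi(C)$ and let $Q=F(t_1)\times\dots\times F(t_n)$. By the first fact, both $qQ$ and $\{Z\ge0:Z\mathbf 1_n=q\mathbf 1_m\}$ are integral base polytopes in $\mathbb R^{m\times n}$. By the second, the vertices of $Q\cap\mathcal U$ have entries in $\frac1q\mathbb Z$.

The objective of $P_\Psi$ is affine on $Q\cap\mathcal U$, which contains $T$. One of these vertices is therefore optimal. Condition 3 gives $\Omega=\Psi$ on its columns, so $P_\Omega(C)=P_\Psi(C)$. ∎

### A.3 Freezing entries

A **pin** is a finite, possibly empty list of vectors in $\operatorname{dom}\Psi$ whose nonzero entries are split into an *output group*, a *waste group*, and any number of *internal groups*. Groups may be empty. We require two properties:

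- Each internal group has an integer sum.
- If every vector is replaced by a member of its cell without changing the internal sums, then the output sum does not change.

The **value** of a pin is its output sum modulo $1$. For an integer $h$, the **$h$-size** of a pin with $r$ vectors and $g$ internal groups is
$$
2r+(2h+1)(g+1),
$$
provided that each vector has at most $2hb$ nonzeros. Otherwise the $h$-size is infinite.

The total mass $rb$ of a pin is an integer and is unchanged by the replacements. Exchanging output and waste therefore gives a pin of the opposite value and the same size. Concatenating two pins, and merging their outputs and their wastes, adds their values. Hence the values of pins form a subgroup $G$ of $\mathbb R/\mathbb Z$.

A single vertex $v$, with its entries in a set $A$ as output, is a pin. Let $\Sigma\subseteq\mathbb R/\mathbb Z$ be the set of all such values $v(A)$. It contains $0$ and is closed under negation. Let $\Gamma\subseteq G$ be the group it generates.

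> **Lemma 5. Freezing**
>
> Let $\Omega$ be exact and let $h$ be an admissible integer. Let $x\in\operatorname{dom}\Psi$, and let $I$ be a subset of its support that omits at most $2hb$ indices of the support. Suppose that each $x_i$, $i\in I$, is the value of a pin of $h$-size at most $\mu$, and that
> $$n\ge|I|\mu+2h+3 .$$
> Then there is $y\in H$ with $\Omega(y)=\Psi(y)<\infty$ and $y_i=x_i$ for all $i\in I$.

*Proof.* For each $i\in I$, take a separate pin of value $-x_i$ and add the entry $x_i$ to its output group. That group now has an integer sum. Merge all waste groups and the remaining entries of $x$ into one last group. Its sum is an integer, because the total mass is.

Lemma 4 applies, and we let $y$ be the vector that replaces $x$. The internal sums are preserved, so the original output sums are preserved. The enlarged output sums are preserved too, so $y_i=x_i$ for $i\in I$. ∎

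> **Lemma 6. Halving**
>
> Suppose that all vertices lie in $\frac1q\mathbb Z^m$ and that some edge is not parallel to any $e_i-e_{i'}$. Then a pin of value $\varepsilon\in(0,1/q]$ extends to a pin with value in $(0,\varepsilon/2]$. The extension adds one internal group and three vectors, each with at most $2qb$ nonzeros.

*Proof.* Let the edge join the vertices $v$ and $v'$. The vector $d=v'-v$ has sum zero and at least three nonzeros. After exchanging $v$ and $v'$ if necessary, the set $A=\{i:d_i>0\}$ has at least two elements. Then $D=d(A)\ge2/q$, and some $i\in A$ has $d_i\le D/2$.

Put $x=v+(\varepsilon/D)d$. This is an interior point of the edge, so its cell is the edge. Add $x$ and two copies of $v$ to the pin. A point of $H\cap\frac1q\mathbb Z^m$ has at most $qb$ nonzeros, so each new vector has at most $2qb$. Regroup the entries as follows.

- The new internal group contains the old output, the entries of $x$ outside $A$, and the entries of the first copy of $v$ inside $A$. Modulo $1$, its sum is $\varepsilon+(v(A^c)-\varepsilon)+v(A)\equiv0$.
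- The new output contains $x_i$ and all entries of the second copy of $v$ except the $i$-th. Its sum is $b+\varepsilon d_i/D$.
- All other new entries go to the waste.

It remains to check the second property of a pin. The old internal sums fix the old output sum, and the copies of $v$ cannot move. The new internal sum then fixes $x(A^c)$. Since $d(A^c)=-D\ne0$, this fixes the position of $x$ on the edge, and with it the new output sum. ∎

### A.4 Convex or discrete (Theorem 1)

Condition 1 gives $P_\Omega=P_\Psi$ directly. Condition 2 gives exactness by Proposition 2.

For the converse, note that a convex combination of nonnegative vectors vanishes in a coordinate only if all its terms do. Appending zeros therefore changes neither the value of $\Psi$ nor the cell of a point. We may thus define $G$ and $\Gamma$ using vectors of all dimensions.

By Lemma 1, there is $h_0$ that is admissible in every large dimension. Let $x\in\operatorname{dom}\Psi$ have all its entries in $G$ modulo $1$. Apply Lemma 5 with $I$ equal to the support of $x$, choosing first $h\ge h_0$ and then $n$ large enough. We obtain
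$$
\Omega(x)=\Psi(x)\quad\text{for all }x\in\operatorname{dom}\Psi\text{ with entries in }G. \tag{1}
$$
A subgroup of $\mathbb R/\mathbb Z$ is either dense or finite.

**Dense case.** Fix a large $n>h_0$. Then $\operatorname{dom}\Psi$ has nonempty interior in the hyperplane $\sum_it_i=b$. Points with all entries in $G$ are dense in this hyperplane, because the last entry lies in $G$ whenever the others do.

On the interior of its domain $\Psi$ is continuous, and $\Omega$ is lower semicontinuous, so (1) gives $\Omega\le\Psi$ there. A closed convex function is continuous on every segment in its domain, so the inequality extends to all of $\operatorname{dom}\Psi$. Since $\Psi\le\Omega$ on $H$, condition 1 holds.

**Finite case.** Now $\Gamma=\frac1q\mathbb Z/\mathbb Z$ for some $q$, so all vertices lie on the grid of step $1/q$. If an edge were not parallel to any $e_i-e_{i'}$, repeated use of Lemma 6 would give arbitrarily small positive elements of $G$. This is impossible. Finally, (1) gives $\Omega=\Psi$ at grid points of $\operatorname{dom}\Psi$, and both functions are infinite at the other grid points of $H$. Thus $\Omega$ is $q$-discrete. ∎

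### A.5 Sparsity forces quantization (Theorem 2)

Sufficiency is Proposition 2. Suppose that $\Omega$ is exact, and let $K=\lfloor\kappa\rfloor$. Fact (V) applies, and $K+1$ is admissible.

We have $n\ge13K(2s+2)$, and $2h+3\le13K$ for $h\le K+1$. For any admissible integer $h\le K+1$, Lemma 5 can therefore freeze up to $2s+1$ entries using pins of $h$-size at most $13K$.

**Claim.** *For such an $h$, no pin of $h$-size at most $13K$ has a value $\varepsilon\in(0,\frac1{K+1}]$.*

Suppose that one does. Let $N=\min(2s+1,k)$, so that $N\varepsilon\le k/(K+1)<b$. Let $x$ have $N$ entries equal to $\varepsilon$ and $hb$ further entries equal to $(b-N\varepsilon)/(hb)$. These fit in $\mathbb R^m$, since $N+hb\le3k\le m$. All of them are at most $1/h$, so $x\in\operatorname{dom}\Psi$.

Freeze the first $N$ entries. The resulting $y$ has $\Omega(y)<\infty$, so it has at most $k$ nonzeros. Its entries are at most $1$, so it also has at least $N+(b-N\varepsilon)$ nonzeros. If $N=k$, this number exceeds $k$. If $N=2s+1$, it is at least $b+N/2>k$, because $\varepsilon\le1/2$. This contradiction proves the claim.

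**The vertices lie on a grid.** Let $\Sigma_\ell$ be the set of sums of $\ell$ elements of $\Sigma$. Each element of $\Sigma_\ell$ is the value of a pin with $\ell$ vertices and no internal group. The chain $\{0\}=\Sigma_0\subseteq\Sigma_1\subseteq\cdots$ grows strictly as long as it has not reached $\Gamma$.

Suppose that $|\Gamma|>K$. Then $\Sigma_K$ has at least $K+1$ elements, and two of them are within distance $1/(K+1)$ on the circle. So $\Sigma_{2K}$ meets $(0,\frac1{K+1}]$. By (V), the corresponding pin has $(K+1)$-size $6K+3\le13K$, contrary to the claim.

Hence $\Gamma=\frac1q\mathbb Z/\mathbb Z$ for some $q\le K$, and $\Gamma=\Sigma_{q-1}$. All vertices lie in $\frac1q\mathbb Z^m$, which is condition 1 of Definition 1. They have at most $qb$ nonzeros, so $q$ is admissible by Lemma 1. From now on we take $h=q$.

**The edges have the required directions.** Suppose that some edge is not parallel to any $e_i-e_{i'}$. Start from a pin of value $1/q$ made of $q-1$ vertices. For $q=1$ this is the empty pin. Apply Lemma 6
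$$
J=\Big\lceil\log_2\frac{K+1}q\Big\rceil\ge1
$$
times. The resulting value lies in $(0,\frac1{K+1}]$. Since $qJ\le q2^{J-1}<K+1$, we have $qJ\le K$. The $q$-size of the pin is therefore
$$
2(q-1+3J)+(2q+1)(J+1)=4q+7J+2qJ-1\le13K .
$$
This contradicts the claim, and proves condition 2.

**The regularizer equals its envelope on the grid.** At points of $H$ outside $\operatorname{dom}\Psi$, both functions are infinite. Let $x\in\operatorname{dom}\Psi\cap\frac1q\mathbb Z^m$.

If $q=1$, then $x$ is an extreme point of $H$. It is then a vertex, and (V) applies.

If $q\ge2$, then $k\ge2b$, so $x$ has at most $qb\le k\le2s$ nonzeros. Each is the value of a pin made of $q-1$ vertices, whose $q$-size is $4q-1\le13K$. Freezing all of them gives $\Omega(x)=\Psi(x)$. This proves condition 3. ∎

### A.6 Piecewise constant plans (Theorem 3)

We use the following result (Tao, 2005, Theorem 1.1). If $N$ is prime and $w:\mathbb Z_N\to\mathbb C$ is nonzero, then
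$$
|\operatorname{supp}w|+|\operatorname{supp}\hat w|\ge N+1, \tag{2}
$$
where $\hat w(\zeta)=\sum_zw(z)\zeta^z$ and $\zeta$ ranges over the $N$-th roots of unity.

Since $\kappa\le s+1$, fact (V) applies and $\kappa$ is admissible. By Bertrand's postulate, there is a prime $N$ with $4s+2\le N\le8s+4$. We show that distinct values of vertex entries differ by more than $1/N$.

Suppose not. By symmetry, there are vertices $v$ and $v'$ with
$$
0<\varepsilon:=v_1-v_1'\le1/N .
$$
We build a plan that violates Lemma 2.

**Rows.** Label $3bN$ of the rows by $\mathbb Z_N\times[3b]$ and call them the *main rows*. For a vector $u$ on these rows, let $u(z)\in\mathbb R^{3b}$ be its layer $z$, and let $\bar u=\sum_zu(z)$. A *shift* of $u$ is a translate in $z$. The sum of the $N$ shifts of $u$ equals $\bar u$ in every layer.

Pack the nonzero entries of $v$ into $3b$ bins of capacity $1$, with $v_1$ in bin $1$. This is possible by Lemma 3, giving each entry its own color. Let $\rho\in[0,1]^{3b}$ be the vector of loads.

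The entries outside a given bin sum to at least $b-1$, so there are at least $b-1$ of them. By (V), each bin thus holds at most $s+1\le N$ entries. We can therefore put the entries of bin $a$ in distinct rows $(z,a)$. Let $u^0$ be the resulting vector with the entry $v_1$ erased, so that $\bar u^0=\rho-v_1e_1$.

**Shared columns.** Let $W=\lceil\kappa/2\rceil\le N$. If $\kappa\le2$ then $W=1$, and otherwise $W-1<\kappa-1$. In both cases,
$$
b(W-1)\le s. \tag{3}
$$

Consider the pairs $(y^1,y^2)\in H^2$ supported on layers $0,\dots,W-1$ and satisfying
$$
\bar y^1+\bar y^2=\mathbf 1-\rho .
$$
One such pair has both vectors equal to $(\mathbf 1-\rho)/(2W)$ on each of these layers. Its entries are at most $1/\kappa$, so $\Psi(y^1)+\Psi(y^2)$ is finite there. The minimizers of this sum form a nonempty compact convex set. We take $(y^1,y^2)$ to be an extreme point of it.

Let $u^1,\dots,u^d$ be a basis of the direction space of $F(y^1)$, followed by a basis of that of $F(y^2)$. These vectors have sum zero and are supported on the first $W$ layers.

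The vectors $\bar u^1,\dots,\bar u^d$ are linearly independent. Indeed, a dependence would give a segment of feasible pairs with midpoint $(y^1,y^2)$ on which the objective is affine. The objective would be constant on that segment, contradicting extremality.

Since $e_1$ does not have sum zero, $e_1,\bar u^1,\dots,\bar u^d$ are also independent. Set
$$
\hat u^l(\zeta)=\sum_{z=0}^{W-1}u^l(z)\zeta^z,
\qquad
M(\zeta)=\big[\,e_1,\ \hat u^1(\zeta),\ \dots,\ \hat u^d(\zeta)\,\big].
$$
The matrix $M(\zeta)$ has $3b$ rows and has full column rank at $\zeta=1$. Some maximal minor is therefore a nonzero polynomial in $\zeta$. By (3), its degree is at most $d(W-1)\le3s$. Hence $M(\zeta)$ has full column rank for all but at most $3s$ values of $\zeta$.

**The plan.** Take the following $4N+1$ columns.

1. $N$ copies of $v$, whose parts on the main rows are the shifts of $u^0$.
2. $N$ copies of $v'$. On the main rows, the $z$-th copy has only the entry $v_1'$, in row $(z,1)$.
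3. The $N$ shifts of $y^1$ and the $N$ shifts of $y^2$.
4. One *test column*, with $\varepsilon$ in each row $(z,1)$ and $k$ further entries equal to $(b-N\varepsilon)/k$.

The test column lies in $\operatorname{dom}\Psi$, because its entries are at most $1/\kappa$. Each layer of main rows receives
$$
(\rho-v_1e_1)+v_1'e_1+(\mathbf 1-\rho)+\varepsilon e_1=\mathbf 1 .
$$

The entries not yet placed have total mass $(4N+1)b-3Nb=(N+1)b$, with at most $k$ nonzeros from any one column. We have $5N+2+\kappa\le41s+23\le n$, so
$$
(n-3N)b\ge2(N+1)b+k .
$$
Lemma 3 therefore packs these entries into the other rows. Divide the unused capacity of those rows equally among $n-4N-1\ge\kappa$ further columns. We obtain a plan with all columns in $\operatorname{dom}\Psi$.

**The contradiction.** Let $T'$ be the $k$-sparse plan given by Lemma 2. Columns of types 1 and 2 are vertices and do not move. The last $n-4N-1$ columns remain zero on the main rows. A column of type 3 changes by a shifted linear combination of the $u^l$. On the main rows, the test column remains supported on the rows $(z,1)$. Let $w(z)$ be its new entry there.

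The row constraints in layer $z$ now read
$$
(w(z)-\varepsilon)\,e_1+\sum_{l=1}^d\sum_{z'\in\mathbb Z_N}\beta_l(z')\,u^l(z-z')=0
$$
for some real coefficients $\beta_l(z')$. Multiplying by $\zeta^z$ and summing over $z$ gives, for every $N$-th root of unity $\zeta$,
$$
\Big(\hat w(\zeta)-\varepsilon\sum_z\zeta^z\Big)e_1+\sum_{l=1}^d\hat\beta_l(\zeta)\,\hat u^l(\zeta)=0 .
$$
Whenever $M(\zeta)$ has full column rank, the coefficient of $e_1$ must vanish. Thus $\hat w(1)=N\varepsilon\ne0$, and $\hat w$ is nonzero at no more than $3s$ other roots. By (2),
$$
|\operatorname{supp}w|\ge N-3s\ge s+2 .
$$

These entries have total mass $N\varepsilon\le1$, so the test column has at least $b-1$ nonzeros outside the main rows. Altogether it has at least $b+s+1=k+1$ nonzeros, a contradiction.

**Conclusion of the proof.** The entries of vertices lie in $[0,1]$, and distinct values differ by more than $1/N$. There are thus at most $N\le8s+4$ values, and $\Psi$ is polyhedral.

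The function $\sum_j\Psi(t_j)+\delta_{\mathcal U}$ is then polyhedral too. Any two of its finitely many vertices have equal objective value only for $C$ in a hyperplane. Off these hyperplanes, the optimal plan of $P_\Psi$ is unique and locally constant. By exactness, every optimal plan of $P_\Omega$ is optimal for $P_\Psi$. ∎

### A.7 Failure on open sets of costs (Corollary 1)

For any regularizer, the primal value is either identically infinite or a finite concave, hence continuous, function of $C$. The sets of costs below are defined by strict inequalities between such values, with the smaller one finite. They are therefore open, and it suffices to show that they are nonempty.

For part 1, let $\Omega=\omega+\delta_{\mathcal B_k}$. Since $\omega\le\Psi\le\Omega$ on $H$, we have $\Psi=\omega$ on the vectors of $H$ supported on the first $b+1\le k$ coordinates. These form a convex set of positive dimension on which $\omega$ is strictly convex. So $\Psi$ is not polyhedral, and Theorem 3 shows that $P_\Omega>P_\Psi$ at some cost.

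Part 2 is trivial if $n<41$. Otherwise, set $k=b+\lfloor n/41\rfloor-1$. If $P_\Phi$ had a $k$-sparse optimal plan for every cost, then Proposition 1 and Theorem 3 would make $\Phi+\delta_H$ polyhedral. Hence $P_{\Phi+\delta_{\mathcal B_k}}>P_\Phi$ at some cost. At every such cost, each optimal plan of $P_\Phi$ has a column with at least $k+1$ nonzeros. ∎

### A.8 Sharpness of the thresholds (Theorem 4)

Let $\Phi$ be either of the two regularizers. Set $\theta=p$ for $\Phi_{\rm gold}$ and $\theta=1/2$ for $\Phi_{\rm soft}$. The columns of the uniform plan have $\tau\le1/2$, so $P_\Phi$ is finite. Fix $C$, and let $T$ be an extreme point of the set of optimal plans. By Proposition 1, exactness follows once we show that $T$ is $k$-sparse.

**A forest.** Call an entry *fractional* if it lies in $(0,1)$. Divide each column $t$ into *parts*. If $\tau(t)<\theta$, the whole column is one part. Otherwise, its $b$ largest entries form one part and the remaining entries form another.

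We claim that a small perturbation of the fractional entries that preserves the sum of each part leaves $\Phi(t)$ unchanged. This is clear if $\tau(t)<\theta$. Otherwise, each of the $b$ largest entries is at least $\tau(t)\ge1/2$, and the others sum to $1-\tau(t)\le1/2$. If there is no tie between the two parts, $\tau$ is unchanged. A tie occurs only when $t$ is a permutation of $(1,\dots,1,\frac12,\frac12,0,\dots,0)$. Each part then has a single fractional entry, so the perturbation is zero.

Form the bipartite graph on the rows and the at most $2n$ parts, with one edge for each fractional entry. A cycle would allow an alternating perturbation, in both directions, that preserves the marginals and the regularization term. Both perturbed plans would be optimal, contradicting extremality. The graph is therefore a forest.

**The linear bound.** A row with one fractional entry has at least two. If there are $R$ such rows, counting edges gives $2R\le R+2n-1$, so $R<2n$. Each column thus has fewer than $2n$ fractional entries and at most $b$ entries equal to $1$. For both regularizers, $T$ is $k$-sparse as soon as $s\ge2n$.

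**The square-root bound.** Let $\Phi=\Phi_{\rm gold}$. For an integer $\ell\ne0$, let $a$ be the integer nearest to $\ell p$. Then
$$
1\le|a^2+a\ell-\ell^2|=|a-\ell p|\,\big|a-\ell p+\sqrt5\,\ell\big|\le3|\ell|\,|a-\ell p| .
$$
So $\ell p$ is at distance at least $1/(3|\ell|)$ from the integers.

A column with two parts has $\tau=p$. Hence the fractional entries of any part sum to $0$, $p$ or $-p$ modulo $1$.

Fix a column and one of its fractional entries $t_e$. Delete the edge $e$, and consider the component that contains its row. Let $n_e$ be the number of parts in that component. The total mass of its rows is an integer. This mass also equals $t_e$ plus the fractional entries of its parts. Therefore $t_e\equiv\ell p\pmod 1$ for some integer $\ell$ with $|\ell|\le n_e$. We have $\ell\ne0$ because $t_e$ is fractional, and so
$$
t_e\ge\frac1{3n_e}.
$$

Different edges at the same part lead to disjoint components. The column has at most two parts, so $\sum_en_e\le4n$, where the sum runs over its fractional entries. If there are $L$ of them, the Cauchy–Schwarz inequality gives
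$$
L^2\le\Big(\sum_en_e\Big)\Big(\sum_e\frac1{n_e}\Big)\le4n\cdot3b=12m .
$$
Thus $T$ is $k$-sparse as soon as $s\ge\sqrt{12m}$.

**The first example is not discrete.** Let $v=(1,\dots,1,p,1-p,0,\dots,0)$, with $b-1$ ones. It lies in the domain of $\Phi_{\rm gold}+\delta_{\mathcal B_k}$. It is an extreme point of $\{t\in H:\tau(t)\le p\}$, because it has only two fractional entries and the larger one cannot increase. That set contains $\operatorname{dom}\Psi$, so $v$ is a vertex of $\Psi$. Since $p$ is irrational, condition 1 of Definition 1 fails for every $q$. This proves part 1.

**The second example has a nonzero derivative.** Form $\lfloor n/2\rfloor$ pairs of columns. Give each paired column $b-1$ private rows, and give each pair two shared rows. If $n$ is odd, give the last column $b$ private rows. This defines a pattern of allowed entries.

A plan supported on the pattern is determined by one number $x\in[0,1]$ per pair. Its block on the shared rows is
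$$
\begin{pmatrix}x&1-x\\1-x&x\end{pmatrix},
$$
and the pair contributes $2(x-\frac12)^2$ to the regularization term.

Consider the open set of costs that lie in $(0,1)$ on the pattern and exceed $\Lambda$ off it. By Hoffman's (1952) error bound for linear systems, the distance from any plan to the set of plans on the pattern is at most a constant times its mass off the pattern. The function $\Phi_{\rm soft}$ is Lipschitz on $H$. For $\Lambda$ large enough, every optimal plan is therefore supported on the pattern.

The problem then separates over the pairs. If a shared block has costs $c_{11},c_{12},c_{21},c_{22}$, its unique optimum is
$$
x=\frac12-\frac{c_{11}+c_{22}-c_{12}-c_{21}}4\in(0,1).
$$
Different pairs depend on disjoint sets of costs, so the optimal plan is an affine function of $C$ of rank $\lfloor n/2\rfloor$. This proves part 2. ∎
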